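# A Short Proof and a Correction of the Consistency Theorem for Distributed Signal Region Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Wang, Zhang and Yao (2025) makes two assertions about their distributed binary and re-search (dBiRS) algorithm: every signal region is recovered with Jaccard index tending to one, and the false discoveries have negligible total length. We give a short proof of the first assertion, with the original rates, by trapping the output between two ordinary thresholding rules. This requires making a calibration convention explicit and excluding one endpoint value of a constant, and we show that neither change can be dropped. The second assertion is false as stated. Even for independent Gaussian scores, the false discoveries can be arbitrarily longer than the signal. We prove two replacements. One keeps the original dependence condition and discards short estimated regions. The other leaves the algorithm unchanged, assumes more about dependence, and matches the counterexample in order of magnitude.

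*Keywords:* false discoveries, Jaccard index, signal detection, stepwise testing

## 1 Introduction

Locating the parts of the genome that are associated with a trait is a basic task in sequencing studies, and their lengths are rarely known beforehand. Scan methods compare windows of many lengths with one threshold (Jeng et al., 2010; Li et al., 2022). Zhang et al. (2025) instead bisect the genome repeatedly and recompute the threshold on the surviving pieces. Wang, Zhang and Yao (2025), henceforth WZY, extended that procedure to generalized linear models and distributed computation. Their Theorem 3 asserts its detection consistency. As they describe it, the proof passes through a separate coverage theorem and an analysis of the re-search step.

Recomputed thresholds have a longer history in multiple testing. Romano and Wolf (2005) and Goeman and Solari (2010) analyzed stepwise procedures through the monotonicity of their critical values, and we borrow this idea. Fang et al. (2020) observed that false positives accumulate over the iterations of classical binary segmentation. Hao et al. (2021) remove spurious regions by deleting short ones, a device that we also use. Counting consecutive false segments is already implicit in the error bound of WZY.

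In this paper we observe that dBiRS selects every segment whose statistic exceeds the genome-wide critical value, and only segments whose statistics exceed their own critical values. The Jaccard bound then follows from Bernstein's inequality and a union bound, with no induction over regions or re-search rounds. We do not prove the whole of Theorem 3 as printed, because its bound on false discoveries does not hold. We disprove that bound and give corrected versions.

All references to WZY concern the arXiv version of January 2025. Its supplement, which contains the original proofs and further technical assumptions, was not available to us. We therefore state our regularity conditions explicitly, and we use none of their results.

Section 2 recalls the algorithm and summarizes the results, and Section 3 discusses their scope. The formal statements are in Appendix A and the proofs in Appendix B.

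## 2 The distributed detection algorithm

### 2.1 Global test

Independent outcomes $Y_1,\dots,Y_n$ follow the generalized linear model $g(\mathbb EY)=X\gamma+G\beta$, with fixed covariates $X$ and a fixed $n\times p$ genotype matrix $G$. Let $\hat\eta_0$ be the fitted mean under $\beta=0$. For $S\subset[p]=\{1,\dots,p\}$, put
$$U=G^\top(Y-\hat\eta_0)/\sqrt n,\qquad T(S)=\max_{j\in S}|U_j|.$$

The multiplier bootstrap produces a vector $U^e$ with conditional law $\mathcal N(0,\hat\Sigma)$. For a fixed level $\alpha$, let $c(S)$ be the conditional $1-\alpha$ quantile of $\max_{j\in S}|U^e_j|$. As in the theorems of WZY, Monte Carlo error is ignored. We set $T(\emptyset)=c(\emptyset)=0$. Then
$$c(S)\le c(S')\quad\text{whenever }S\subset S'. \tag{1}$$

### 2.2 Detection with marginal scores

The basic procedure, sBiRS, operates on a binary tree of index sets. Let $W$ be the union of the terminal nodes not yet selected. If $T(W)\le c(W)$, the procedure stops. Otherwise the root is significant and a *search* begins.

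At each level, let $S$ be the part of $W$ covered by the children of the nodes significant at the preceding level. Such a child $v$ is significant if $T(v\cap W)>c(S)$. Significant terminal nodes are selected. When the search ends, they are removed from $W$ and the root is tested again.

We call the comparisons at one level a *test* of $S$. A *root test* has $S=W$, and it counts as part of the search that it opens.

### 2.3 Detection over multiple blocks

Given a truncation parameter $s$, dBiRS divides $[p]$ into blocks $B_1,\dots,B_K$, each longer than $2^s$. Each block is bisected repeatedly until the pieces have length at most $2^s$. We call these pieces *segments*.

A local run of sBiRS selects segments in each block. A central run, whose terminal nodes are the blocks, selects blocks. Let $V$ be the union of the selected segments in the selected blocks. A maximal interval of $V\cap B_k$ is kept if its statistic exceeds $c(V)$. The union of the kept intervals is $\hat I$, and the maximal intervals of $\hat I$ are the estimated regions.

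### 2.4 Theoretical guarantees

The signal regions $I_1^*,\dots,I_\ell^*$ are the maximal intervals of $I^*=\{j:\beta_j\ne0\}$. Write $\tilde I=\hat I\setminus I^*$ and $J(S,S')=|S\cap S'|/|S\cup S'|$. Detection is *consistent* if every signal region is matched by an estimated region with $J\to1$, and $|\tilde I|/|I^*|\to0$, both in probability.

Theorem 1 gives the first property with the rates of WZY. For the second, WZY claim that $\tilde I$ amounts to $O(K_1)$ segments, where $K_1$ is the number of blocks containing signal. Theorem 2 shows that the true order can be $K_1$ times the depth of the local trees, which can destroy consistency. Corollary 1 and Theorem 3 restore consistency for sufficiently long regions.

## 3 Discussion

The true regions and the false discoveries behave differently. To overshoot a true region, the algorithm must select a long run of null segments at a prescribed location, which is exponentially unlikely. An isolated false region can instead arise at any level of the search. Each level has a chance of order $\alpha$ of admitting one, and later levels never discard it. These findings do not affect error control under the global null.

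Theorem 3 uses a restrictive dependence condition, which is not implied by $M$-dependence. We do not know whether its conclusion holds under the original condition (d) below.

## Appendix A: Theoretical Guarantees

Let $L_{\min}$ and $L_{\max}$ be the smallest and largest lengths of the signal regions, and let $r\ge0$ be the range over which signal spreads to neighboring variants. A segment is a *signal* segment if it meets $I^*$, *null* if its distance from $I^*$ exceeds $r$, and *flanking* otherwise. Put
$$\tau=\sqrt{\log(pn)},\qquad h_i=\lceil|I_i^*|/2^s\rceil,\qquad \tilde r=\lceil r/2^s\rceil,\qquad A_L=\{T(L)\ge c(L)\}.$$

### A.1 Detection accuracy

We use the following conditions as $n,p\to\infty$.

**(a)** The entries of $G$ are uniformly bounded, and the errors $Y_i-\mathbb EY_i$ are uniformly sub-exponential. For a constant $C$, with probability at least $1-2/n^2$, we have $\|\hat\eta_0-\mathbb E\hat\eta_0\|_2\le C\tau$ and $\max_j\hat\Sigma_{jj}\le C$.

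**(b)** $\log^4(p)/n\to0$.

**(c)** For a sufficiently large constant $C_1$, every segment $L$ meeting $I_i^*$ satisfies
$$\max_{j\in L}|\mathbb EU_j|\ge C_1\Big[\log\Big\{n\Big(p-\sum_{v<i}|I_v^*|\Big)\Big\}\Big]^{1/2}.$$

**(d)** For a constant $\tilde\alpha>2\alpha$, any distinct null segments $L_1,\dots,L_R$ satisfy
$$\mathbb P\Big(\bigcap_{j=1}^R A_{L_j}\Big)\le(2\tilde\alpha)^{-R}\prod_{j=1}^R\mathbb P(A_{L_j}).$$

**(e)** Every gap between signal regions has length at least $L_{\max}$.

**(f)** $2^s=o\{L_{\min}/\log(2\ell)\}$.

**(g)** $r=o(L_{\min})$, and $\mathbb P(A_L)\le\alpha+o(1)$ uniformly over null segments.

Conditions (b)–(f) are those of WZY. We need (d) only on null segments, we take (f) in the weaker form used in their commentary, and we write $\log(2\ell)$ to include $\ell=1$. Condition (a) replaces their regularity assumptions; see Section B.4.

Condition (g) makes a convention explicit. WZY define $A_L$ through an exact quantile, so that it has probability $\alpha$. They then require $|G_{\cdot j}^\top G\beta|/\sqrt n=o(1)$ beyond distance $r$ from the signal. The quantiles in (d) must, however, be calibrated to the critical values that the algorithm uses. Their printed conditions do not ensure this, and without it even the Jaccard assertion fails (Example 1).

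**Theorem 1.** *Assume (a)–(g). Fix $\alpha_1\in(2\alpha,\tilde\alpha)$ and integers $R_i$ with $\max_iR_i/h_i\to0$ and $\min_iR_i/\log(2\ell)\to\infty$. Put*
$$\eta_i=\frac{R_i+2\tilde r}{R_i+h_i+1},\qquad \delta=\frac{4\log(p+1)}{n^2}+\sum_{i=1}^\ell\Big(\frac{\alpha}{2\alpha_1}\Big)^{R_i}.$$
*Let $\mathcal A$ be the event that each $I_i^*$ is contained in an estimated region $\hat I_{j_i}$ with $J(I_i^*,\hat I_{j_i})\ge1-\eta_i$. Then $\max_i\eta_i\to0$, $\delta\to0$, and $\mathbb P(\mathcal A)\ge1-\delta$ for all large $n$.*

WZY have $\tilde\alpha$ in place of $\alpha_1$. Since (d) persists when $\tilde\alpha$ is lowered, Theorem 1 gives their formula for every admissible $\tilde\alpha$ except the largest. At that endpoint the formula can fail (Example 2).

**Corollary 1.** *In the setting of Theorem 1, suppose that $2r+2^s(\log_2p+2)\le b<L_{\min}$, and delete all estimated regions of length at most $b$. For large $n$, with probability at least $1-\delta-1/p$, the event $\mathcal A$ holds and only the regions $\hat I_{j_i}$ remain. The modified procedure is therefore consistent.*

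### A.2 False discoveries

Fix $\alpha<1/4$. Let $D\to\infty$ through even integers, and take integers $1\le K,h\le D^2$ with $h/\log(2K)\to\infty$. Use $K$ blocks, each consisting of $2^D$ segments of length $2^s$. The first $h$ segments of each block form a signal region.

Let $n>p$ be a power of two, and let $G$ consist of $p$ nonconstant columns of the Sylvester–Hadamard matrix of order $n$. These columns are orthogonal and centered, with entries $\pm1$. The only covariate is the intercept. Take $Y\sim\mathcal N(G\beta,\mathbf I_n)$ with known variance and $\beta_j=C_1\tau/\sqrt n$ on $I^*$. Then
$$U\sim\mathcal N(\sqrt n\beta,\mathbf I_p),\qquad\hat\Sigma=\mathbf I_p.$$
Conditions (a)–(g) hold with $r=0$ and $\tilde\alpha=1/2$. For fixed $s$, so do all the conditions of WZY as printed.

**Theorem 2.** *In this model, with $\theta=1-(1-\alpha)^{1/4}$,*
$$\mathbb P\Big(\frac{|\tilde I|}{|I^*|}\ge\frac{\theta D}{6h}\Big)\to1.$$

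Taking $K=D$ and $h=\lfloor\sqrt D\rfloor$ gives $|\tilde I|/|I^*|\to\infty$ in probability. This contradicts the second assertion of their Theorem 3 for every choice of its constants. Taking also $2^s\asymp\sqrt D$ gives $\ell\asymp L_{\min}\asymp\log p$, the regime that WZY offer as an example of consistency.

For a matching upper bound, we extend (d), in conditional form, to the higher thresholds met during the search.

**(h)** The critical values are nonrandom, and $\mathbb P\{T(S)>c(S)\}\le\alpha$ for every union $S$ of null segments. For each null $L$ and $t\ge c(L)$, the conditional probability of $T(L)>t$, given the statistics of the other non-signal segments, is at most $\mathbb P\{T(L)>t\}/(2\tilde\alpha)$.

The conditional bound holds for independent segments, whatever the variances and correlations within them. Let $H$ be the number of flanking segments. Let $D_0=\lceil\log_2K\rceil$ and $D_1=\lceil\log_2(\max_k|B_k|/2^s)\rceil$ be the central and local depths. Put
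$$Q=(D_1+2)\{K_1+(D_0+2)(H+1)\}.$$

**Theorem 3.** *In the setting of Theorem 1, assume also (h). For all large $n$ and every $R_0>0$,*
$$\mathbb P\Big[\big\{|\tilde I|\le2\ell(r+2^s)+2^sR_0\big\}\cap\mathcal A\Big]\ge1-\delta-Q/R_0.$$
*In particular, dBiRS is consistent if $Q=o(\sum_ih_i)$.*

The model of Theorem 2 satisfies (h), with $H=0$ and $Q\asymp KD$. In that model, dBiRS is therefore consistent if and only if $h/D\to\infty$.

## Appendix B: Proofs

### B.1 Proofs of Theorem 1 and Corollary 1

Say that a test of $S$ *flags* a segment $L\subset S$ if $T(L)>c(S)$. A tested node is significant exactly when it contains a segment flagged by that test.

**Lemma 1.** *A search selects exactly the terminal nodes that contain a segment flagged by one of its tests. Consequently, for every segment $L$,*
$$T(L)>c([p])\ \Longrightarrow\ L\subset\hat I\ \Longrightarrow\ T(L)>c(L). \tag{2}$$

*Proof.* The tested sets shrink during a search, so the critical values do not increase, by (1). A flagged segment is therefore flagged again at every level until its terminal node is selected. Conversely, a selected node contains a flagged segment by definition.

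If $L\subset\hat I$, a local test flagged it, so $T(L)>c(S)\ge c(L)$ for some $S\supset L$. If $T(L)>c([p])$, it is flagged by the first central root test and by the first root test of its block. Thus $L\subset V$, and its interval is kept because $T(L)>c(V)$. ∎

*Proof of Theorem 1.* Let $\Omega$ be the event that $T(L)>c([p])$ for every signal segment. By (2), on $\Omega$ each $I_i^*$ lies in an estimated region $\hat I_{j_i}$.

*Step 1: $\mathbb P(\Omega)\ge1-3/n^2$.* Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) states that independent, centered, uniformly sub-exponential variables $\zeta_1,\dots,\zeta_n$ satisfy
$$\mathbb P\Big(\Big|\sum_i\zeta_i\Big|>t\Big)\le2\exp\{-c_0\min(t^2/n,t)\}$$
for a constant $c_0>0$. Since $\tau^2=O(n)$, a union bound gives $\|G^\top(Y-\mathbb EY)\|_\infty=O(\sqrt n\,\tau)$ outside an event of probability $n^{-2}$.

On the event in (a), Cauchy–Schwarz gives the same bound for $G^\top(\hat\eta_0-\mathbb E\hat\eta_0)$. The Gaussian tail bound also gives $c([p])\le\{2C\log(2p/\alpha)\}^{1/2}$ there. Hence, for a constant $C_0$, with probability at least $1-3/n^2$,
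$$\|U-\mathbb EU\|_\infty\le C_0\tau,\qquad c([p])\le C_0\tau.$$

By (e), $\sum_{v<i}|I_v^*|\le(\ell-1)L_{\max}\le p-|I^*|$. The same sum is at most $|I^*|$, so it is at most $p/2$. The lower bound in (c) is therefore at least $C_1\tau/2$. Taking $C_1>4C_0$ proves the claim.

*Step 2: overshoot.* Fix $q$ with $\alpha/(2\tilde\alpha)<q<\alpha/(2\alpha_1)<1/4$. By (2), (d) and (g), for large $n$ any $R$ distinct null segments satisfy
$$\mathbb P(L_1\cup\dots\cup L_R\subset\hat I)\le q^R. \tag{3}$$

Let $E_i$ be the union of the segments within distance $r$ of $I_i^*$. It is an interval with $|E_i\setminus I_i^*|\le2(r+2^s)$. The nearest $R_i$ segments on each side of $E_i$, as far as they exist, are null. This follows from (e), because $2r+(R_i+1)2^s=o(L_{\max})$.

Suppose that $\hat I_{j_i}$ contains at least $R_i-2$ segments outside $E_i$. Being an interval, it then contains the nearest $a$ on the left and the nearest $R_i-2-a$ on the right, for some $0\le a\le R_i-2$. By (3), for large $n$ this has probability at most
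$$(R_i-1)q^{R_i-2}\le\{\alpha/(2\alpha_1)\}^{R_i}.$$
So with probability at least $1-\delta$, the event $\Omega$ holds and, for every $i$,
$$|\hat I_{j_i}\setminus I_i^*|\le2(r+2^s)+(R_i-3)2^s\le(x_i-1)2^s,\qquad x_i=R_i+2\tilde r.$$

Since $|I_i^*|\ge(h_i-1)2^s$, it follows that
$$1-J(I_i^*,\hat I_{j_i})\le\frac{x_i-1}{x_i+h_i-2}\le\frac{x_i-1}{R_i+h_i-2}\le\eta_i.$$
The last inequality is equivalent to $3x_i\le R_i+h_i+1$. This holds for large $n$, since (f), (g) and the choice of $R_i$ give $x_i=o(h_i)$ uniformly. The same fact gives $\max_i\eta_i\to0$. Finally, $\delta\to0$ by (b) and $\ell\,4^{-\min_iR_i}\to0$. ∎

Note that we have proved $\mathbb P(\Omega\cap\mathcal A)\ge1-\delta$.

*Proof of Corollary 1.* Put $R=\lceil\log_2p\rceil$. By (3), the probability that $\hat I$ contains $R$ consecutive null segments is at most $p\,4^{-R}\le1/p$. Suppose that it contains no such run and that $\mathcal A$ holds.

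Any estimated region other than the $\hat I_{j_i}$ lies in one interval of $[p]\setminus I^*$. There the null segments are consecutive, and the flanking segments have total length at most $2(r+2^s)$. The region thus has length at most $2r+(R+1)2^s\le b$ and is deleted. The $\hat I_{j_i}$ have length at least $L_{\min}$ and are kept. After deletion, $|\tilde I|/|I^*|\le\max_i\eta_i/(1-\eta_i)\to0$. ∎

### B.2 Proof of Theorem 3

Replace $T(L)$ by $\infty$ on the signal segments. On $\Omega$ this changes no decision. Run the central stage first, and then the local stage in the selected blocks only, which leaves the output unchanged. Let $F$ count the null segments ever flagged. We prove that
$$\mathbb EF\le Q. \tag{4}$$

*Step 1: given the past, a test flags at most $1/3$ new null segments on average.* Put $\kappa=1/(2\tilde\alpha)$, so that $\kappa\alpha<1/4$. For a fixed set $S$, let $t=c(S)$ and let $Z$ count the null segments $L\subset S$ with $T(L)>t$. By (1) and (h), $\mathbb P(Z>0)\le\alpha$ and $\mathbb EZ^2\le\mathbb EZ+\kappa(\mathbb EZ)^2$. The inequality $(\mathbb EZ)^2\le\mathbb P(Z>0)\,\mathbb EZ^2$ then gives
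$$\mathbb EZ\le\alpha/(1-\kappa\alpha).$$

By the past we mean the record of which segments each earlier test flagged. It determines the next tested set $S$. If a null segment $L$ has not yet been flagged, this record is an event $\{T(L)\le u\}\cap B$, where $u\le\infty$ and $B$ depends only on the other non-signal segments. Conditioning on $T(L)\le u$ cannot increase the upper tail of $T(L)$, so
$$\mathbb P\{T(L)>t\mid T(L)\le u,\ B\}\le\mathbb P\{T(L)>t\mid B\}\le\kappa\,\mathbb P\{T(L)>t\}.$$
Summing over such $L\subset S$ gives at most $\kappa\alpha/(1-\kappa\alpha)\le1/3$.

*Step 2: one stage.* Consider either stage, with depth at most $d$ and $M$ searches in total. Let $m$ be a possibly random bound on both the number of sBiRS runs and the number of searches whose root test flags no new null segment. There are at most $M+m$ root tests and $dM$ other tests.

Whether a next test occurs, and its type, are determined by the past. The number of tests is bounded, since each search removes a terminal node. We may therefore sum Step 1 over tests, as in Wald's identity. Summing over root tests gives
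$$\mathbb EM\le\mathbb Em+\tfrac13\mathbb E(M+m),$$
so $\mathbb EM\le2\,\mathbb Em$. Summing over all tests, the expected number of new null segments flagged in this stage is at most
$$\tfrac13\mathbb E\{(d+1)M+m\}\le(d+1)\,\mathbb Em. \tag{5}$$

*Step 3: both stages.* Write $F=F_0+F_1$, according as a segment is first flagged centrally or locally. By Lemma 1, a segment is flagged in at most one search of each stage. Every signal segment is flagged in the first search of its run.

In the central stage we can therefore take $m=1+H$. In the local stage we can take $m=K_1+H+F_0$. Indeed, each selected block, and each local search opened without a new null segment, is accounted for by a signal block, a flanking segment or a centrally flagged null segment. By (5),
$$\mathbb EF_0\le(D_0+1)(H+1),\qquad\mathbb EF_1\le(D_1+1)(K_1+H+\mathbb EF_0).$$
Adding these proves (4).

On $\Omega$ we have $|\tilde I|\le2\ell(r+2^s)+2^sF$, so Markov's inequality gives the stated bound. For consistency, note that $|I^*|\sim2^s\sum_ih_i$ and $\ell(r+2^s)=o(|I^*|)$, and take $R_0=(Q\sum_ih_i)^{1/2}$. ∎

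### B.3 Proof of Theorem 2

Again set $T(L)=\infty$ on the signal segments, which is harmless because $\mathbb P(\Omega)\to1$. All blocks are then selected.

Let $\Psi$ be the distribution function of a null segment's statistic, and put $\lambda=-\log(1-\alpha)$. For null $L$, the variables $\xi_L=-\log\Psi(T(L))$ are independent standard exponentials. A union $S$ of $a$ segments has $\Psi(c(S))^a=1-\alpha$. Its test therefore flags a null $L\subset S$ exactly when $\xi_L<\lambda/a$.

*Step 1: false segments accumulate.* Consider levels $0,\dots,d=D/2$ of the first search in one block. Let $k_j$ be the number of significant nodes at level $j$, and let $N$ count the null segments flagged at these levels. By the proof of Lemma 1, $k_j$ is nondecreasing from $k_0=1$. For large $D$ the block's signal lies in a single node of level $d$, so $k_d-1\le N$. The test at level $j\ge1$ involves $a_j=k_{j-1}2^{D-j+1}\ge2^d$ segments.

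Call a level $j\in\{2,\dots,d\}$ *productive* if at least one of the following holds:

1. $k_{j-1}>k_{j-2}$;
2. at least $D$ null segments were flagged before level $j$;
3. level $j$ flags a null segment not flagged earlier in this search.

There are at most $2N$ productive levels. This is trivial if $N\ge D$. Otherwise case 2 never occurs, and cases 1 and 3 each occur at most $N$ times.

Condition on the flags of this search before level $j$. They determine whether case 1 or 2 holds. If neither does, then $a_{j-1}=2a_j$, and at least $a_j-h-D\ge a_j/2$ of the tested segments are null and unflagged. The conditioning constrains each segment separately, and for these segments it says only that $\xi_L\ge\lambda/a_{j-1}$. By independence and lack of memory, the probability that none is flagged at level $j$ is at most
$$\exp\Big\{-\frac{a_j}{2}\Big(\frac\lambda{a_j}-\frac\lambda{2a_j}\Big)\Big\}=e^{-\lambda/4}=1-\theta.$$

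Every level is thus productive with conditional probability at least $\theta$. The blocks are independent, so the sum of $2N$ over blocks stochastically dominates a $\operatorname{Bin}(K(d-1),\theta)$ variable. With probability tending to one, at least $\theta KD/6$ null segments are therefore flagged by level $d$. They all belong to $V$, by Lemma 1.

*Step 2: the final test keeps them.* Each of these segments exceeds the critical value of a set of at least $2^d$ segments. By (4), the expected number of segments in $V$ is at most $Kh+Q=O(D^4)$. Hence $V$ has fewer than $2^d$ segments with probability tending to one. In this model $c$ is an increasing function of the number of segments, so each of these segments also exceeds $c(V)$ and belongs to $\hat I$. Dividing their total length by $|I^*|=Kh2^s$ completes the proof. ∎

### B.4 Remarks on the conditions

**Condition (a).** The bound on $\hat\Sigma_{jj}$ holds whenever the genotypes and fitted weights are bounded. The bound on $\hat\eta_0$ holds for linear and logistic fits under the usual design assumptions, even though the null model is misspecified.

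Specifically, suppose that $X$ has a fixed number of columns with bounded entries, and that the eigenvalues of $X^\top X/n$ are bounded away from zero. Suppose also that the solution $\gamma^*$ of $X^\top\{\mathbb EY-g^{-1}(X\gamma^*)\}=0$ stays bounded. The working log-likelihood is concave, with curvature of order $n$ on the unit ball about $\gamma^*$. Its gradient at $\gamma^*$ is $X^\top(Y-\mathbb EY)$, which by Bernstein's inequality is $O(\sqrt{n\log n})$ outside an event of probability $n^{-2}$.

Outside that event, $\|\hat\gamma-\gamma^*\|_2=O(\sqrt{\log n/n})$, and so $\Delta=\|\hat\eta_0-g^{-1}(X\gamma^*)\|_2=O(\tau)$. In both models $\mathbb E\Delta^2=O(n)$, so Cauchy–Schwarz gives $\mathbb E\Delta=O(\tau)$. Finally, $\|\hat\eta_0-\mathbb E\hat\eta_0\|_2\le\Delta+\mathbb E\Delta$.

The next two examples use Hadamard columns and Gaussian errors as in Section A.2, with $s=r=0$ and $\ell=1$.

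**Example 1 (calibration is needed).** Let $\beta_j=1$ for $j\le p/2$ and $\beta_j=0$ otherwise. Put $v=e_1+\epsilon\sum_{j>p/2}e_j$, where the $e_j$ are the coordinate vectors. Add the covariate $w+Gv$, where $w$ is a further nonconstant Hadamard column. Then
$$U\sim\mathcal N(\sqrt n\,\Sigma\beta,\Sigma),\qquad\Sigma=\mathbf I_p-\frac{vv^\top}{1+\|v\|_2^2}.$$

The printed condition (g) of WZY holds because $G^\top G=n\mathbf I_p$. For each $p$, the law of $U-\mathbb EU$ tends in total variation to a product law as $\epsilon\to0$. So for small $\epsilon>0$ their condition (d), with exact quantiles, holds for any fixed $\tilde\alpha\in(2\alpha,1/2)$ and every $n$. Their other conditions hold for large $n$.

However, every coordinate of $\Sigma\beta$ is nonzero. If $n$ grows fast enough, (2) gives $\hat I=[p]$ with probability tending to one, and the Jaccard index is $1/2$.

**Example 2 (the endpoint is excluded).** Take two equal blocks and a central signal region of length $h=2R^2$, with $R$ null variants on each side. Multiply the column of each null variant at distance $j$ from the signal by $\epsilon^j$. The scores are independent, so $\tilde\alpha=1/2$ is admissible.

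For fixed $R$, as $\epsilon\to0$, the critical value of any nonempty set of null variants on one side is asymptotic to that of its innermost member. With probability tending to $\alpha^R$, we therefore have $T(W)>c(W)$ for every such set $W$. On $\Omega$, the local run then cannot stop until the whole block is selected.

This happens on at least one side with probability approaching $2\alpha^R-\alpha^{2R}$. In that case
$$J\le\frac h{h+R}<1-\frac R{R+h+1}.$$
For each $R$, taking $\epsilon$ small and $n$ large makes this probability exceed $\alpha^R+4\log(p+1)/n^2$, which is the printed value of $\delta$.
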